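# Bidimensional Multi-Armed Bandit Auctions without Regularity: Optimal Regret for Multi-unit Procurement

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer buys up to $L$ units from $n$ agents whose costs and capacities are private and whose qualities must be learnt. Bhat, Jain, Gujar and Narahari gave a stochastic Bayesian incentive compatible and individually rational mechanism for this problem when the type distributions are regular, and left its regret open. We remove regularity and determine the optimal regret against the optimal auction with known qualities. For arbitrary type distributions with capacities at least $k$, where $n\ge3$ and $k\le L/2$, the minimax regret is
$$\Theta\Big(\min\Big\{L,\ n^{1/3}L^{2/3}+L\sqrt{(\ln n)/k}\Big\}\Big).$$
If ironed virtual costs are non-increasing in capacity, it drops to $\Theta(\min\{L,\sqrt{nL}\})$ and is attained in dominant strategies. Finally, within a class of smooth distributions, any violation of this monotonicity by one agent forces linear regret against suitable regular competitors.

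## 1 Introduction

A buyer who places a large order with several suppliers seldom knows their unit costs, their capacities, or the quality of their goods. She can elicit the first two by an auction. She can learn the third only by buying.

Bhat, Jain, Gujar and Narahari [5] modelled this as a bidimensional multi-armed bandit (MAB) auction. Their main theorem [5, Theorem 9] states that their mechanism 2D-UCB is stochastic Bayesian incentive compatible (BIC) and individually rational (IR). They compare its utility with the optimum by simulation, and leave a regret analysis and a lower bound to future work.

Their theorem assumes *regularity*: the virtual cost $H(c,k)$ is non-decreasing in the cost $c$ and non-increasing in the capacity $k$. The conditional distribution function of the cost satisfies
$$F(c\mid k)=\exp\Big(-\int_c^{\bar c}\frac{dz}{H(z,k)-z}\Big).$$
Regularity therefore makes larger suppliers stochastically at least as expensive as smaller ones, which rules out economies of scale. We ask what can be achieved without it. Our contributions are as follows.

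- For **every** type distribution, we give a stochastic BIC and IR mechanism, 2D-EXP, with regret $O(n^{1/3}L^{2/3}+L\sqrt{\ln(n+1)/k})$, where $k$ is the least possible capacity (Theorem 4). A lower bound for all stochastic BIC and IR mechanisms matches this up to an absolute constant (Theorem 7). These two theorems are our main result.
- Under a condition weaker than regularity, we give a mechanism, 2D-MOSS, that is dominant strategy incentive compatible (DSIC) for every reward realization. Its regret is at most $18\sqrt{nL}$ whatever the capacities, which is the optimal order (Theorem 6). For general distributions, DSIC can cost $\Omega(L)$ even with known qualities (Theorem 3).
- Among smooth distributions whose virtual costs increase strictly in cost and are at most half the maximum reward, monotonicity in capacity is exactly the condition for sublinear regret against all regular competitors (Theorem 8).

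## 2 Positioning of our Work

Optimal auctions and ironing are due to Myerson [18]. Iyengar and Kumar [15] and Gujar and Narahari [14] treat capacitated suppliers under regularity. Related two-dimensional problems with one buyer are solved in [11, 13]. Cai, Daskalakis and Weinberg [6] describe optimal BIC auctions for finite type spaces, and our Lemma 2 uses the Lagrangian method of [7]. Weinberg and Zhou [20] show that optimal multidimensional auctions cannot be implemented from local information about the type distributions. Their result concerns known distributions and involves no learning, but it is the closest in spirit to our lower bounds. A gap between BIC and DSIC revenue is known for multi-item auctions [21].

For MAB mechanisms with one private parameter, Babaioff, Sharma and Slivkins [4] and Devanur and Kakade [12] prove $L^{2/3}$ lower bounds under truthfulness for every realization. Babaioff, Kleinberg and Slivkins [3] obtain $O(\sqrt{nL\ln L})$ welfare regret in expectation by self-resampling, the tool used in [5]. Kandasamy et al. [16] obtain $L^{2/3}$ rates for learning VCG outcomes and prices. More recently, Patra et al. [19] study contextual reverse auctions against a virtual cost benchmark. Chen, Feng and Zhao [10] obtain $\widetilde O(L^{2/3})$ welfare regret with exact truthfulness and $\widetilde O(\sqrt L)$ with approximate truthfulness. In both papers only the cost is private.

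Our lower bounds allow randomization, unbounded payments and Bayesian incentives, so self-resampling cannot avoid them. They arise because, without regularity, the optimal allocation at a bid profile can depend on the quality of an agent who sells nothing at that profile.

Our mechanisms use known learning tools: regularization by $-\sum_a\sqrt{z_a}$ [1, 8] and the MOSS index [1, 17]. Separating exploration from the auction is also standard [4, 5, 12]. Theorem 6 combines MOSS with [3, 5], and serves as the comparison for the general rate.

## 3 Notation and Preliminaries

We use the model of [5], with money scaled so that unit costs and unit rewards lie in $[0,1]$. The reward parameter $R$ of [5] is thus absorbed into the qualities.

Agent $i$ has a cost $c_i\in[\underline c_i,\bar c_i]$ and a capacity $k_i$ in a finite set $\mathcal K_i$ of positive integers. Types are independent across agents and have known distributions. The cost and capacity of one agent may be arbitrarily correlated. Agent $i$ bids $b_i=(\hat c_i,\hat k_i)$ from his type space and cannot over-report capacity, so $\hat k_i\le k_i$. Put $k_{\min}=\min_i\min\mathcal K_i$.

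The $r$-th unit bought from $i$ yields reward $s_{ir}$. The entries of the *reward realization* $s$ are independent of each other and of the types. Those in row $i$ have a common unknown law with mean $q_i$.

A mechanism, possibly randomized, buys units sequentially and observes their rewards. It buys $x_i\le\hat k_i$ units from $i$, with $\sum_ix_i\le L$, and pays him $t_i$. His utility is $t_i-c_ix_i$. Each unit is bought before its reward is seen, so the auctioneer's expected utility under truthful bids is
$$V=\mathbb E\sum_i(q_ix_i-t_i).$$

**Definition 1 (Incentive compatibility).** A mechanism is *stochastic BIC* if, for all reward laws, truthful bidding maximizes each agent's utility in expectation over the mechanism's coins, $s$, and the truthful bids of the others. It is *BIC for every realization* if this holds for each fixed $s$. It is *DSIC for every realization* if this holds for each fixed $s$ and $b_{-i}$.

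**Definition 2 (Individual rationality).** A mechanism is *IR* if a truthful agent always receives $t_i\ge c_ix_i$.

**Definition 3 (Regret).** An *offline* mechanism is one that ignores rewards. Let $\mathrm{OPT}(q)$ be the supremum of $V$ over offline BIC and IR mechanisms at qualities $q$. The *regret* of a learning mechanism is the supremum of $\mathrm{OPT}(q)-V$ over reward laws.

At fixed reward laws, a stochastic BIC mechanism induces an offline BIC mechanism with the same $V$, by simulating the rewards. Buying nothing has regret at most $L$.

## 4 Auction with Known Qualities

### 4.1 Characterization

Let $X_i(b_i)$ and $T_i(b_i)$ be the expected allocation and payment for bid $b_i$. The *premium* is $\rho_i(b_i)=T_i(b_i)-\hat c_iX_i(b_i)$. If $\rho_i\ge0$, then paying $\hat c_ix_i+\rho_i(b_i)$ gives IR without changing $T_i$. For offline mechanisms it therefore suffices to check that $\rho_i\ge0$.

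**Lemma 1** ([5, Theorem 1]; see also [15]). *A mechanism is BIC with non-negative premiums if and only if, for every $i$:*

1. *$X_i$ is non-increasing in cost;*
2. *$\rho_i$ is non-negative and non-decreasing in capacity;*
3. *$\rho_i(c,k)=\rho_i(\bar c_i,k)+\int_c^{\bar c_i}X_i(z,k)\,dz$.*

Applied with $s$ and $b_{-i}$ fixed, the lemma characterizes DSIC for every realization.

When the conditional cost densities are positive, the virtual cost is $H_i(c,k)=c+F_i(c\mid k)/f_i(c\mid k)$. For a publicly known cost ($\underline c_i=\bar c_i$), put $H_i=c_i$. In these cases condition 3 and Fubini's theorem give
$$V=\mathbb E\sum_i(q_i-H_i)x_i-\sum_i\mathbb E\,\rho_i(\bar c_i,k_i).\tag{1}$$

Myerson's ironing [18], applied at each capacity, gives a function $\bar H_i(c,k)$ that is non-decreasing in $c$. It equals $H_i$ when $H_i$ is already non-decreasing. For bounded non-increasing $X$,
$$\mathbb E[H_iX(c_i)\mid k_i]\ge\mathbb E[\bar H_iX(c_i)\mid k_i],\tag{2}$$
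with equality if $X$ depends on the cost only through $\bar H_i$.

**Definition 4 (Weak regularity).** A distribution with positive conditional densities, or with known cost, is *weakly regular* if $\bar H_i$ is non-increasing in capacity.

Regular distributions are weakly regular.

### 4.2 An Irregular Instance

Let $n\ge3$, $L\ge8$ and $1\le k\le L/2$. Put $K=\lfloor L/3\rfloor\ge L/4$. Define a type distribution $f^*$ with $k_{\min}=k$ as follows.

- Agent 1 has type $A=(0,L)$, $B=(\frac23,L)$ or $S=(\frac13,2K)$, each with probability $\frac13$.
- Agent 2 has the known type $(0,L-K)$.
- Each agent $j\ge3$ is *strong*, with type $(\frac12,L)$, or *weak*, with type $(1,k)$, each with probability $\frac12$. Let $Z_j$ be the indicator that $j$ is weak.

For $0<\varepsilon\le\frac14$, put $w=\frac12-\frac\varepsilon4$ and $q^0=(1,w,\frac12,\dots,\frac12)$. For $j\ge3$, obtain $q^j$ from $q^0$ by raising coordinate $j$ to $\frac12+\varepsilon$.

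The next lemma shows that type $S$ should sell $2K$ units at $q^0$, but at most $K$ units at $q^j$, even when $j$ is weak.

**Lemma 2.** *Every BIC and IR mechanism for $f^*$ satisfies, at $q^0$ and $q^j$ respectively,*
$$\mathrm{OPT}(q^0)-V\ge\frac\varepsilon{12}\mathbb E[2K-x_1\mid S]+\frac16\sum_{j\ge3}\mathbb E[Z_jx_j\mid S],\tag{3}$$
$$\mathrm{OPT}(q^j)-V\ge\frac\varepsilon{12}\mathbb E[(x_1-K)_+\mid S].\tag{4}$$

*Proof.* We first bound OPT from below. Offer agent 1 the following menu, in which the options for $A$ and $B$ require a reported capacity of $L$.

| Qualities | Option for $A$ | Option for $B$ | Option for $S$ | Expected payment of each option |
|---|---|---|---|---|
| $q^0$ | $L$ units | $K$ units | $2K$ units | $2K/3$ |
| $q^j$ | $L$ units | $KZ_j$ units | $K$ units | $K/3$ |

At $q^j$, if the option for $B$ is chosen and $j$ is strong, buy $K$ units from $j$ at unit price $\frac12$. In every case, agent 2 fills the rest of the order, up to his capacity, at price zero.

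Each of $A,B,S$ weakly prefers his own option to the others open to him and to opting out. Any other bid of agent 1 is assigned its best available choice. No other agent can obtain positive utility from any report. These mechanisms are therefore BIC with non-negative premiums. Computing their utilities gives
$$\mathrm{OPT}(q^0)\ge W_0:=\tfrac13\big[L+w(2L-K)+\tfrac\varepsilon2K\big],$$
$$\mathrm{OPT}(q^j)\ge W_1:=\tfrac13\big[L+2w(L-K)+\tfrac{1+\varepsilon}2K\big].$$

Now take any BIC and IR mechanism, and index agent 1's expected allocations and payments by his type. Type $A$ has zero cost and can imitate both other types, so
$$T_B\ge\tfrac23X_B,\qquad T_S\ge\tfrac13X_S,\qquad T_A\ge\lambda T_B+(1-\lambda)T_S\quad(0\le\lambda\le1).\tag{5}$$
The other agents are paid at least their costs. Hence $V\le\mathbb E\sum_ig_ix_i$, where $g_i=q_i-c_i$ for $i\ge2$ and
$$g_1(A)=1,\qquad g_1(B)=\frac{1-2\lambda}3,\qquad g_1(S)=\frac{1+\lambda}3.$$

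At $q^0$ take $\lambda=\frac12$, so that $g_1(B)=0$ and $g_1(S)=w+\frac\varepsilon4$. The sum $\sum_ig_ix_i$ is at most $L$ on $A$ and at most $w(L-K)$ on $B$. On $S$, using $x_2\le L-x_1$, it is at most
$$wL+\tfrac\varepsilon2K-\tfrac\varepsilon4(2K-x_1)-\tfrac12\sum_{j\ge3}Z_jx_j.$$
Averaging over the three types and comparing with $W_0$ gives (3).

At $q^j$ take $\lambda=\frac12-\frac{3\varepsilon}2$, so that $g_1(B)=\varepsilon$ and $g_1(S)=\frac{1-\varepsilon}2=w-\frac\varepsilon4$. All agents $i\ge3$ have $g_i\le\varepsilon<g_1(S)$. The sum is at most $L$ on $A$ and at most $w(L-K)+\varepsilon K$ on $B$. On $S$, using $x_2\le L-K-(x_1-K)_+$, it is at most
$$\tfrac{1-\varepsilon}2L+\tfrac\varepsilon4x_2\le w(L-K)+\tfrac{1-\varepsilon}2K-\tfrac\varepsilon4(x_1-K)_+.$$
Comparing with $W_1$ gives (4). ∎

Under regularity, the optimal auction is DSIC [5, Theorem 3]. This fails in general, which is why our general learning mechanism uses Bayesian incentives.

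**Theorem 3.** *For $f^*$ and the known qualities $q^3$ with $\varepsilon=\frac14$, every DSIC and IR mechanism has $V\le\mathrm{OPT}(q^3)-L/384$.*

*Proof.* For such a mechanism, (5) holds conditionally on $Z_3$. Use $\lambda=\frac12$ when agent 3 is weak and $\lambda=\frac12-\frac{3\varepsilon}2$ when he is strong. The bounds above give $V\le(W_0+W_1)/2$. Since $W_1-W_0=\varepsilon K/12$, the loss is at least $K/96\ge L/384$. ∎

## 5 Auction with Unknown Qualities

In this section we assume $n<L$. Otherwise, buying nothing meets both regret bounds.

### 5.1 2D-EXP: A Learning Mechanism for All Distributions

The mechanism learns directly over the set of truthful auctions. Let $\mathfrak M$ be the set of offline BIC and IR mechanisms whose expected total payment $T(M)$ is at most $L$. This set does not depend on $q$ and is closed under randomization. Mechanisms paying more than $L$ have negative utility, so $\mathrm{OPT}(q)=\sup_{M\in\mathfrak M}V(M,q)$.

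Map $M\in\mathfrak M$ to a probability vector $z(M)\in\mathbb R^{n+2}$ by
$$z_i=\frac{\mathbb Ex_i}{2L}\ \ (i\le n),\qquad z_{n+1}=\frac12-\frac{T(M)}{2L},\qquad z_{n+2}=1-\sum_{a\le n+1}z_a.$$
With $v(q)=(q_1,\dots,q_n,1,0)$, we have
$$V(M,q)=2L\langle z(M),v(q)\rangle-L.\tag{6}$$
Let $\mathcal C$ be the closure of $z(\mathfrak M)$, which is compact and convex. Fix a finite set $\mathfrak M_0\subset\mathfrak M$ such that every point of $\mathcal C$ is within $\ell_1$-distance $1/(2L)$ of $z(\mathfrak M_0)$.

> **Algorithm 1: 2D-EXP**
>
> 1. Put $m=\lceil n^{1/3}L^{2/3}\rceil\le L$. Create an empty table with $n$ rows and $k_{\min}$ columns.
> 2. For $\tau=1,\dots,m$, obtain $z^\tau\in\mathcal C$ from the learner of Lemma 5 below, and draw a coordinate $a\sim z^\tau$.
>    - If $a\le n$, choose a uniformly random cell of row $a$. If it is empty, buy one unit from $a$ at price 1 and store its reward there. Give the cell's content to the learner.
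>    - If $a=n+1$, give the learner reward 1. If $a=n+2$, give it reward 0.
> 3. Choose $M\in\mathfrak M_0$ with $z(M)$ within $1/(2L)$ of $\bar z=\frac1m\sum_\tau z^\tau$.
> 4. Let $e_i$ be the number of units bought from $i$ so far, and put $\phi_i(\hat k_i)=(1-m/L)(1-e_i/\hat k_i)$.
> 5. Draw the allocation $y$ of $M$ at the submitted bids. Buy a further random integer allocation $x'$ with mean $(\phi_iy_i)_i$, subject to $x_i'\le\hat k_i-e_i$ and $\sum_ix_i'\le L-m$.
> 6. Pay agent $i$ a further $\hat c_ix_i'+\phi_i(\hat k_i)\rho_i^M(b_i)$.

The table ensures that $e_i\le k_{\min}$. Step 5 is possible because $(\phi_iy_i)_i$ lies in the polytope $\{0\le x_i'\le\hat k_i-e_i,\ \sum_ix_i'\le L-m\}$, whose vertices are integral.

**Theorem 4.** *For every type distribution, 2D-EXP is IR and BIC for every realization, hence stochastic BIC. Its regret is at most*
$$17\,n^{1/3}L^{2/3}+L\sqrt{\frac{\ln(n+1)}{2k_{\min}}}.$$

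The proof uses the following standard bound [1, 8]. We include its proof for an arbitrary convex set.

**Lemma 5.** *Let $\mathcal C$ be a compact convex set of probability vectors in $\mathbb R^d$. In each of $m$ rounds, a learner chooses $z^\tau\in\mathcal C$, draws $a\sim z^\tau$, and sees a reward in $[0,1]$ with conditional mean $v_a$. There is a learner such that, for all $v$ and all $z\in\mathcal C$,*
$$\mathbb E\langle z-\bar z,v\rangle\le2\sqrt{2d/m}.$$

*Proof.* Discard coordinates that vanish on all of $\mathcal C$. Let $\hat\ell^\tau$ equal $(1-\text{reward})/z_a^\tau$ at the drawn coordinate $a$, and zero elsewhere. Its conditional mean is $\mathbf 1-v$. With $\eta=\sqrt{2/m}$, let $z^{\tau+1}$ minimize over $\mathcal C$ the function
$$G_\tau(z)=-\frac2\eta\sum_a\sqrt{z_a}+\sum_{u\le\tau}\langle z,\hat\ell^u\rangle\qquad(\tau\ge0).$$
The minimizer has positive coordinates, since the square root has infinite slope at zero.

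Put $h_a=\sqrt{z_a^\tau}-\sqrt{z_a^{\tau+1}}$. First-order optimality of $z^\tau$ gives
$$G_{\tau-1}(z^{\tau+1})-G_{\tau-1}(z^\tau)\ge\sum_a\frac{h_a^2}{\eta\sqrt{z_a^\tau}}.$$
Also $z_a^\tau-z_a^{\tau+1}\le2\sqrt{z_a^\tau}\,h_a$. Since $\hat\ell^\tau\ge0$, completing the square in $h_a$ yields
$$G_\tau(z^{\tau+1})-G_{\tau-1}(z^\tau)\ge\langle z^\tau,\hat\ell^\tau\rangle-\eta\sum_a(z_a^\tau)^{3/2}(\hat\ell_a^\tau)^2.$$
The last sum has conditional mean at most $\sum_a\sqrt{z_a^\tau}\le\sqrt d$. Sum over $\tau$, and use $G_m(z^{m+1})\le G_m(z)$ and $G_0(z^1)\ge-2\sqrt d/\eta$. This gives
$$m\,\mathbb E\langle z-\bar z,v\rangle\le2\sqrt d/\eta+\eta m\sqrt d=2\sqrt{2dm}.\qquad∎$$

*Proof of Theorem 4.* Fix $s$ and the coins of steps 1–3. These determine $M$ and the $e_i$ independently of the bids.

Consider agent $i$ of type $(c_i,k_i)$, and let $U_i^M(b_i)$ be his expected utility in $M$ from bid $b_i$. His expected utility from steps 5–6 is
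$$\phi_i(\hat k_i)U_i^M(b_i)\le\phi_i(\hat k_i)\rho_i^M(c_i,k_i)\le\phi_i(k_i)\rho_i^M(c_i,k_i).$$
The first inequality holds because $M$ is BIC. The second holds because $\rho_i^M\ge0$ and $\phi_i$ is non-decreasing. Truthful bidding attains the right side, which proves BIC for every realization. Every unit is paid at least its reported cost, which proves IR.

We turn to the regret. Step 2 costs at most $m$. Scaling by $\phi_i$ does not increase the expected payments of $M$, and it reduces the expected number of units by
$$\sum_i(1-\phi_i)y_i\le\frac mL\sum_iy_i+\sum_ie_i\frac{y_i}{k_i}\le2m.$$
By (6) and the choice of $M$,
$$V\ge2L\,\mathbb E\langle\bar z,v(q)\rangle-L-3m-1.\tag{7}$$

Step 2 has the same distribution as if the whole table were filled in advance with independent rewards. Let $\tilde q_i$ be the average of row $i$ of this full table. Conditionally on the table, Lemma 5 applies with means $v(\tilde q)$.

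Let $z^*$ maximize $\langle z,v(q)\rangle$ over $\mathcal C$. We have $\mathbb E\tilde q=q$ and $\sum_{i\le n}\bar z_i\le\frac12$. Therefore
$$\begin{aligned}\mathbb E\langle z^*-\bar z,v(q)\rangle&=\mathbb E\langle z^*-\bar z,v(\tilde q)\rangle+\mathbb E\langle\bar z,v(\tilde q)-v(q)\rangle\\&\le2\sqrt{2(n+2)/m}+\tfrac12\,\mathbb E\max_i(\tilde q_i-q_i)_+.\end{aligned}$$
By Hoeffding's lemma, each $\tilde q_i-q_i$ is subgaussian with variance proxy $1/(4k_{\min})$. The expected maximum is thus at most $\sqrt{\ln(n+1)/(2k_{\min})}$.

Substituting into (7) gives the second term of the theorem. The remaining terms satisfy
$$3m+1+4L\sqrt{2(n+2)/m}\le(7+4\sqrt6)\,n^{1/3}L^{2/3}\le17\,n^{1/3}L^{2/3}.\qquad∎$$

### 5.2 2D-MOSS: A Learning Mechanism under Weak Regularity

Let $\hat q_i(r)$ be the mean of the first $r$ rewards of agent $i$. Define
$$\beta(r)=\sqrt{\frac4r\ln\max\Big\{1,\frac L{nr}\Big\}},\qquad u_i(0)=1,\qquad u_i(r)=\min\{u_i(r-1),\ \hat q_i(r)+\beta(r)\}.$$

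We use two published results. The first is the maximal inequality for MOSS [17, Lemma 9.3]: for $y>0$,
$$\mathbb P\big(\exists r\ge1:\ \hat q_i(r)+\beta(r)\le q_i-y\big)\le\frac{15n}{Ly^2}.\tag{8}$$

The second is the self-resampling transformation of [3], in the form of [5, Algorithms 2–3]. Given $\mu\in(0,1)$, it independently replaces each reported cost by a random cost in $[\hat c_i,\bar c_i]$. The new cost is stochastically non-decreasing in $\hat c_i$, does not depend on capacities, and equals $\hat c_i$ with probability at least $1-\mu$. The transformation runs the allocation rule once on the modified bids, obtaining $\tilde x$, and pays $\hat c_i\tilde x_i+P_i$. Here $P_i\ge0$ and, for fixed $s$ and bids,
$$\mathbb EP_i=\int_{\hat c_i}^{\bar c_i}\mathbb E\,\tilde x_i(z,\hat k_i,b_{-i};s)\,dz.\tag{9}$$

> **Algorithm 2: 2D-MOSS**
>
> Apply self-resampling with $\mu=1/(n^2L)$ to the following rule.
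>
> 1. Start with $x=0$.
> 2. Among agents with $x_i<\hat k_i$, select one with the largest score $u_i(x_i)-\bar H_i(b_i)$, breaking ties by index.
> 3. Stop if there is no such agent, if his score is not positive, or if $L$ units have been bought. Otherwise buy one unit from him and return to step 2.

**Theorem 6.** *If all distributions are weakly regular, 2D-MOSS is IR and DSIC for every realization, and its regret is at most $18\sqrt{nL}$. For $n\ge2$, the order $\min\{L,\sqrt{nL}\}$ is optimal for this class.*

*Proof.* Let $x$ be the rule before resampling, and fix $s$. For $r<\min\{\hat k_i,L\}$, give unit $r+1$ of agent $i$ the score $u_i(r)-\bar H_i(b_i)$. These scores are non-increasing in $r$. The rule therefore buys the $L$ units of highest positive score, or all units of positive score if there are fewer.

Lowering $\bar H_i$ cannot decrease $x_i$, and neither can making more of $i$'s units available. By weak regularity, $x_i$ is thus non-increasing in $\hat c_i$ and non-decreasing in $\hat k_i$. Resampling preserves both properties in expectation. Together with (9), this verifies Lemma 1 for fixed $s$ and $b_{-i}$. IR follows from $P_i\ge0$.

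Let $x^*$ maximize $\sum_i(q_i-\bar H_i)x_i$ at each type profile. By (1) and (2),
$$\mathrm{OPT}(q)\le\mathbb E\sum_i(q_i-\bar H_i)x_i^*.$$
Resampling changes each $X_i(b_i)$ by at most $n\mu L=1/n$. It therefore changes $\sum_i\mathbb E[(q_i-c_i)X_i-\int_{c_i}^{\bar c_i}X_i]$ by at most 2. Since (2) is an equality for $x$,
$$V\ge\mathbb E\sum_i(q_i-\bar H_i)x_i-2.$$
As $x$ maximizes the total score,
$$\sum_i(q_i-\bar H_i)(x_i^*-x_i)\le\sum_i\sum_{0\le r<x_i^*}(q_i-u_i(r))+\sum_i\sum_{0\le r<x_i}(u_i(r)-q_i).\tag{10}$$

Integrating (8) gives $\mathbb E\sup_r(q_i-u_i(r))_+\le2\sqrt{15n/L}$. Since $x^*$ is independent of $s$, the first sum on the right of (10) has mean at most $2\sqrt{15nL}$.

For the second sum, put $\theta=\sqrt{n/L}$. The terms with $r=0$ contribute at most $n$. For $r\ge1$,
$$u_i(r)-q_i\le\theta+\beta(r)+(\hat q_i(r)-q_i-\theta)_+.$$
Comparison with an integral gives $\sum_{r\ge1}\beta(r)\le\int_0^{L/n}\beta(r)\,dr=2\sqrt{2\pi L/n}$. Hoeffding's inequality gives
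$$\sum_{r\ge1}\mathbb E(\hat q_i(r)-q_i-\theta)_+\le\int_\theta^\infty\sum_{r\ge1}e^{-2ry^2}dy\le\frac1{2\theta}.$$
The regret is therefore at most $(2\sqrt{15}+2\sqrt{2\pi}+\frac32)\sqrt{nL}+n+2\le18\sqrt{nL}$.

For optimality, take known zero costs and capacities $L$. Then $\mathrm{OPT}(q)=L\max_iq_i$ and payments are non-negative. The $\Omega(\min\{L,\sqrt{nL}\})$ lower bound for $n$-armed Bernoulli bandits [2, 9] applies. ∎

## 6 Lower Bounds on Regret

All rewards in this section are Bernoulli.

### 6.1 Optimality of 2D-EXP

**Theorem 7.** *There is an absolute constant $\gamma>0$ such that, for all $n\ge3$, $L\ge8$ and $1\le k\le L/2$, every stochastic BIC and IR mechanism for $f^*$ has regret at least*
$$\gamma\min\Big\{L,\ n^{1/3}L^{2/3}+L\sqrt{(\ln n)/k}\Big\}.$$

*Proof.* Put $\nu=n-2$. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws under $q^0$ and $q^j$, conditioned on agent 1 having type $S$. Let $\mathcal E=\{x_1\ge3K/2\}$.

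Fix $\varepsilon\in(0,\frac14]$ and suppose the regret is less than $\varepsilon K/384$. Lemma 2 gives $\mathbb P_0(\mathcal E^c)<\frac1{16}$ and $\mathbb P_j(\mathcal E)<\frac1{16}$. Agent $j$ is weak with probability $\frac12$, so
$$\mathbb P_0(\mathcal E\mid Z_j=1)-\mathbb P_j(\mathcal E\mid Z_j=1)>\tfrac34\qquad\text{for every }j\ge3.\tag{11}$$
The mechanism must therefore detect the quality of a weak agent. His units are both expensive and few, and each fact gives one term of the bound.

*The units are expensive.* The Kullback–Leibler divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12+\varepsilon)$ is $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$. Pinsker's inequality and the chain rule for the observed history, applied to (11), give
$$\tfrac98\le4\varepsilon^2\,\mathbb E_0[x_j\mid Z_j=1].$$
Hence $\mathbb E_0[Z_jx_j]\ge1/(8\varepsilon^2)$, and by (3) the regret is at least $\nu/(48\varepsilon^2)$.

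So every mechanism has regret at least $\min\{\varepsilon K/384,\ \nu/(48\varepsilon^2)\}$. Taking $\varepsilon=\frac14\min\{1,(\nu/L)^{1/3}\}$ gives $\Omega(\min\{L,n^{1/3}L^{2/3}\})$.

*The units are few.* Now take $\varepsilon=\min\{\frac14,\sqrt{\ln(\nu+1)/(4k)}\}$. Let $\Lambda_j$ be the likelihood ratio of $(s_{j1},\dots,s_{jk})$ under $q^j$ relative to $q^0$. When $j$ is weak, no other entries of row $j$ can be observed. The average over $j$ of the left side of (11) therefore equals $\mathbb E_0[Y\mathbf 1_{\mathcal E}]$, where
$$Y=\frac2\nu\sum_{j\ge3}Z_j(1-\Lambda_j).$$
Under $\mathbb P_0$ the summands are independent with mean zero, and $\mathbb E_0\Lambda_j^2=(1+4\varepsilon^2)^k\le\nu+1$. Thus $\mathbb E_0Y^2\le2$, and
$$\mathbb E_0[Y\mathbf 1_{\mathcal E}]\le\tfrac12\mathbb E_0|Y|\le\tfrac{\sqrt2}2<\tfrac34.$$
This contradicts (11). The regret is therefore at least $\varepsilon K/384=\Omega(\min\{L,L\sqrt{(\ln n)/k}\})$.

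The distribution $f^*$ does not depend on $\varepsilon$, so both bounds hold for it. Their maximum gives the theorem. ∎

**Remark (Densities).** The bound also holds with positive cost densities. Fix $n$ and $L$. With probability $\eta$ redraw each cost uniformly from $[0,1]$, and otherwise redraw it uniformly from the points of $[0,1]$ within distance $\eta$.

In the menus of Lemma 2, treat the purchases from agents 2 and $j$ as posted offers and raise their unit prices by $\eta$. Add $\sqrt\eta$ to the payments for $B$ and $S$, and $2\sqrt\eta$ to that for $A$. For small $\eta$, types within $\eta$ of $A,B,S$ choose as before, so the benchmarks are at least $W_0-o(1)$ and $W_1-o(1)$.

Conversely, a mechanism for the perturbed distribution can be run on $f^*$ by perturbing the bids internally. It then satisfies (5), and covers the other agents' expected costs, up to errors $O(\eta L)$. Hence (3) and (4) hold up to errors that vanish with $\eta$, uniformly over mechanisms. The proof of Theorem 7 uses no other consequence of incentives.

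### 6.2 Necessity of Monotonicity in Capacity

The obstruction is not special to $f^*$. Fix rationals $0<\kappa_1<\dots<\kappa_J<1$ and probabilities $\pi_\ell>0$. With probability $\pi_\ell$, agent 1 has capacity $\kappa_\ell L$ and a cost drawn from a fixed continuous positive density on $[\underline c,\bar c]$. Assume that the corresponding virtual costs $H_\ell$ are strictly increasing and at most $\frac12$. In the units of [5], the last condition says that $R$ is at least twice the largest virtual cost. Let $L$ range over the multiples of a suitable fixed integer.

**Theorem 8.** *If $H_1\ge\dots\ge H_J$ everywhere, regret $18\sqrt{nL}$ is attainable against any weakly regular competitors. Otherwise, there are three regular competitors, with known cost zero, against whom every stochastic BIC and IR mechanism has regret $\Omega(L)$.*

For example, the second case applies to densities proportional to $e^{-\theta_\ell c}$ on a short interval $[0,\bar c]$ whenever $0<\theta_1<\theta_2$, however small the difference.

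*Proof.* The first statement is Theorem 6. For the second, suppose that $H_\ell(c)<H_{\ell+1}(c)$ for some $\ell$ and $c$.

*Step 1: prices.* For $h\in(\underline c,\frac12)$, put $p_\ell=\max\{c:H_\ell(c)\le h\}$. Call $\ell$ a *descent* if $p_\ell>p_{\ell+1}$. We choose $h$ so that a descent exists and every descent has $p_\ell<\bar c$.

A descent with $p_\ell=\bar c$ requires $H_\ell(\bar c)\le h<H_{\ell+1}(\bar c)$. If no index has $H_\ell(\bar c)<H_{\ell+1}(\bar c)$, take $h$ strictly between the two values in the assumed violation. Otherwise, take $h$ slightly below the least $H_\ell(\bar c)$ among such indices.

For each descent, put
$$\omega_\ell=1-\frac{\bar c-p_\ell}{\bar c-p_{\ell+1}}=\max_{\underline c\le c<\bar c}\frac{(p_\ell-c)_+-(p_{\ell+1}-c)_+}{\bar c-c}\in(0,1).$$

*Step 2: competitors.* Put $d=\min\{\kappa_1,(1-\kappa_J)/3\}$ and $D=dL$. For a small $\delta>0$, to be fixed in Step 5, define $a\in(0,1)$ by
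$$\frac a{1-a}=(1-\delta)\,d\max_{\ell\text{ descent}}\frac{\omega_\ell}{\kappa_{\ell+1}-\kappa_\ell}.\tag{12}$$
Then $1-a$ is bounded away from zero, uniformly in $\delta$. Agent 1 has quality $\frac12$. His competitors are as follows.

- Agent 2 has quality 1. His capacity is 1 with probability $a$, and $L-D$ otherwise.
- Agent 3 has quality $\frac12-h$ and capacity $D$.
- Agent 4 is *strong*, with capacity $D$, with probability $\delta$. Otherwise he is *weak*, with capacity 1. His quality is $\frac12$ in the instance $q^+$ and 0 in the instance $q^-$.

Let $\Phi(q)$ be the expected pointwise maximum of the virtual surplus in (1). Define an allocation $x^0$ that ignores agents of capacity 1. If agent 2 has capacity 1, it buys the full capacity of all remaining agents. Otherwise it buys $L-D$ units from agent 2, and buys the last $D$ units

- from agent 4, if he is strong and the instance is $q^+$;
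- failing that, from agent 1 if $c_1\le p_\ell$, and from agent 3 if not.

Its virtual surplus is within 2 of the maximum at every profile.

*Step 3: the benchmark.* Pay the competitors zero, and give agent 1 the premium
$$a\kappa_\ell L(\bar c-c)+(1-a)\sigma D(p_\ell-c)_+,$$
where $\sigma=1-\delta$ at $q^+$ and $\sigma=1$ at $q^-$. By Lemma 1, this implements $x^0$ provided that $(1-a)\sigma d\,\omega_\ell\le a(\kappa_{\ell+1}-\kappa_\ell)$ at every descent. By (12) this holds at $q^+$, so
$$\mathrm{OPT}(q^+)\ge\Phi(q^+)-2.\tag{13}$$

At $q^-$, use instead the prices $p_\ell'=\bar c-(1-\eta)^\ell(\bar c-p_\ell)$, where $\eta=\delta\max\omega_\ell/(1-\omega_\ell)$ and the maximum is over descents. This creates no new descent. At an old descent,
$$\omega_\ell'=1-\frac{1-\omega_\ell}{1-\eta}\le(1-\delta)\omega_\ell,$$
so the modified rule is implementable. Prices move by $O(\delta)$, and only those with $H_\ell(p_\ell)=h$ move. Continuity of $H_\ell$ then gives
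$$\mathrm{OPT}(q^-)\ge\Phi(q^-)-\delta\,\xi(\delta)L-2,\tag{14}$$
where $\xi$ does not depend on $L$ and $\xi(\delta)\to0$ as $\delta\to0$.

*Step 4: a learner must follow $x^0$ when agent 4 is weak.* Suppose that, for fixed $\delta$ and along some sequence $L\to\infty$, there are mechanisms with regret $o(L)$. Let $\Delta\ge0$ be the pointwise shortfall of their virtual surplus from its maximum. Write $X_\ell$ and $\rho_\ell$ for agent 1's expected allocation and premium at capacity $\kappa_\ell L$. By (1),
$$V\le\Phi(q)-\mathbb E\Delta-\sum_\ell\pi_\ell\rho_\ell(\bar c).\tag{15}$$

Put $g=\min\{|h-H_\ell(c_1)|,\ \frac12-H_\ell(c_1)\}$, which is almost surely positive, and put $\Gamma=|x_1-x_1^0|/L$. We claim that if agent 4 is weak or the instance is $q^-$, then $\Delta\ge gL\Gamma-2$.

To see this, discard the agents of capacity 1, at a loss of at most 2. The best virtual surplus given $x_1$ is then a concave function maximized at $x_1^0$. If agent 2 has capacity 1, its slope is $\frac12-H_\ell$. Otherwise its slope is $h-H_\ell$ up to $D$ and $-\frac12-H_\ell$ beyond $D$. All these slopes have magnitude at least $g$, which proves the claim. In these cases, for every $y>0$,
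$$\Gamma\le\frac{\Delta+2}{yL}+\mathbf 1\{g<y\}.\tag{16}$$

At $q^+$, (13) and (15) give $\mathbb E_+\Delta=o(L)$. Letting $L\to\infty$ and then $y\to0$ in (16) gives $\mathbb E_+[\Gamma;\text{weak}]\to0$.

When agent 4 is weak, $x^0$ is the same in both instances and at most one of his rewards is observed. That reward is always 0 at $q^-$, and is 0 with probability $\frac12$ at $q^+$. Hence
$$\mathbb E_-[\Gamma;\text{weak}]\le2\,\mathbb E_+[\Gamma;\text{weak}]\to0.\tag{17}$$

*Step 5: the loss at $q^-$.* Let $\ell$ attain the maximum in (12). Lemma 1 gives
$$\rho_{\ell+1}(\bar c)\ge\int_{p_{\ell+1}}^{\bar c}\big(X_\ell(z)-X_{\ell+1}(z)\big)\,dz.$$
By (12), the same integral for $x^0$ at $q^-$ equals $\delta(1-a)D(p_\ell-p_{\ell+1})$. This is at least $\gamma_1\delta L$, with $\gamma_1>0$ independent of $\delta$. The two integrals differ by at most $CL\,\mathbb E_-\Gamma$, where $1/C$ is the minimum of agent 1's joint density.

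Choose $y>0$ with $C\,\mathbb P(g<y)\le\gamma_1/2$. Use (17) when agent 4 is weak and (16) when he is strong. His type is independent of $g$, so
$$\rho_{\ell+1}(\bar c)+\frac Cy\,\mathbb E_-\Delta\ge\frac{\gamma_1}2\delta L-o(L).$$
By (15), $V\le\Phi(q^-)-\gamma_2\delta L+o(L)$, where $\gamma_2=\frac{\gamma_1}2\min\{\pi_{\ell+1},y/C\}$ does not depend on $\delta$.

Fix $\delta$ so small that $\xi(\delta)<\gamma_2$. Then (14) shows that the regret at $q^-$ is $\Omega(L)$, a contradiction. Thus no subsequence admits regret $o(L)$. ∎

## 7 Conclusion

Regularity is not needed for truthful learning in bidimensional procurement, but it governs the attainable regret. Under weak regularity the optimal order is $\sqrt{nL}$ for all capacities. Without it, the optimal order is $n^{1/3}L^{2/3}+L\sqrt{(\ln n)/k_{\min}}$, capped at $L$. The possible presence of one very small supplier can therefore prevent convergence to the optimal auction.

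Our guarantees concern incentives and expected utility. 2D-EXP optimizes over the set of offline BIC auctions, and we make no claim about its running time for general distributions. 2D-MOSS inherits rare large payments from self-resampling. It remains open to identify the individual irregular distributions that admit $\sqrt L$ regret when all capacities are proportional to $L$.
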